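\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\pr}{\operatorname{pr}}

\title{Optimal Rates for Empirical Measures of Markov Chains in Smooth Dual Distances: Dimension versus Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical measure of a Markov chain on $\R^d$ that contracts the $1$-Wasserstein distance at rate $\kappa$. The error is tested against functions with bounded partial derivatives of orders $1,\dots,s$, and the $q$-th moment of the Euclidean norm is assumed to be at most one, where $q>1$. Put $n'=(1-\kappa)n\ge2$. For $d>\max\{q,q/(q-1)\}$ and $s>d/2$ we prove that the worst expected error is of order $\sqrt d$ if $\log n'\le\sqrt d$, of order $d^{q/2}(\log n')^{1-q}$ if $\sqrt d\le\log n'\le d$, and of order $d^{1-q/2}(n')^{-q/(q+d)}$ afterwards. The constants depend only on $q$ and the prefactor of the contraction, and no other estimator achieves a better order. Hence, for $s>d/2$, a fixed accuracy requires at least exponentially many samples in $d$ exactly when $q\le2$. For fixed $d$ and every $s\ge1$ we show that the optimal exponent of $1/n'$ is $\min\{1/2,\,s/d,\,1-1/q,\,q/(q+d)\}$.
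\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification---}} 60B10, 60J05, 62C20, 65C05

\noindent\textbf{\textit{Keywords---}} Empirical Measure, Markov Chains, Minimax Lower Bound, Curse of Dimensionality

\section{Introduction and main results}

\subsection{Empirical measures in high dimension}

Consider a Markov chain $(X_t)_{t\ge0}$ on $\R^d$, its invariant distribution $\mu$, and the empirical measures $\mu_n=\frac1n\sum_{t=1}^n\delta_{X_t}$. For $s\in\N$ let $C^s_1$ consist of the $(s-1)$-times continuously differentiable functions $f\colon\R^d\to\R$ with
\[
\max_{1\le|\alpha|\le s-1}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=s-1}\Lip(\partial^\alpha f)\le1 .
\]
Lipschitz constants refer to the Euclidean norm $|\cdot|$, and the first maximum is zero for $s=1$. We measure errors by
\[
d_s(\mu,\nu)=\sup\nolimits_{f\in C^s_1}|\mu(f)-\nu(f)|,
\]
so that $d_1$ is the Wasserstein distance $W_1$.

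For independent samples, $\E W_1(\mu_n,\mu)$ is in general only of order $n^{-1/d}$ when $d\ge3$ \cite{DSS,FG}. Kloeckner \cite{Kloeckner} showed that smoother test functions help. For contractive chains on a bounded set and $s>d/2$, he obtained the rate $n^{-1/2}$ up to logarithms. Riekert \cite{Riekert} replaced boundedness by a moment condition. Under a $q$-th moment his bound has, up to logarithms, the exponent
\begin{equation}\label{eq:old}
\max_{1\le r\le s}\ \min\Bigl\{\frac rd,\frac12\Bigr\}\frac{q-1}{q+r-1}.
\end{equation}
Both bounds hold for large $n$, with constants that depend on $d$. We determine how far Riekert's bound can be improved, and how much of the curse of dimensionality is contained in its constant.

That tails matter for smooth classes is known in the independent case. For bounded smooth classes on $\R^d$, bracketing gives the rate $n^{-1/2}$ under a moment of order $q>d$ \cite{vdV,NP}. For the Gaussian-smoothed $W_1$ distance, Cosso, Martini and Perelli \cite{CMP} obtain every exponent below $\min\{\frac12,\frac{q-1}{q+d}\}$. Lower bounds that are explicit in $d$ are a central topic in deterministic integration; see \cite{HNUW}, and \cite{NS} with its references for recent developments. We are not aware of matching bounds for $d_s$ under a moment condition that are uniform in the dimension, even for independent samples.

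\subsection{The class of Markov chains}

We work under the two hypotheses of \cite{Riekert}. Let $P$ be the transition kernel, and suppose that each $P(x,\cdot)$ has a finite first moment. Fix $D\ge1$ and $\kappa\in[0,1)$.

\begin{assumption}\label{a1}
For all $t\in\N$ and $x,y\in\R^d$ we have $W_1(P^t(x,\cdot),P^t(y,\cdot))\le D\kappa^t|x-y|$.
\end{assumption}

For $D=1$ this is positive curvature in the sense of Ollivier \cite{Ollivier}, and $\kappa=0$ corresponds to independent samples. Next, fix a convex, non-decreasing, left-continuous function $\Phi\colon[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$ and $\Phi(x)/x\to\infty$. We normalize it by $\Phi(1)=1$.

\begin{assumption}\label{a2}
For all $t\ge0$ we have $\E\Phi(|X_t|)\le1$.
\end{assumption}

Such a chain has a unique invariant distribution $\mu$ with finite first moment, and $\int\Phi(|x|)\,\dx\mu\le1$ (see \cite[Section 1]{Riekert}). By Jensen's inequality, the first moments of $\mu$ and of every $X_t$ are at most $1$. The worst-case error and the minimax error are
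\[
\cE(n)=\sup\E\,d_s(\mu_n,\mu),\qquad \cE^*(n)=\inf_{\hat\mu}\,\sup\E\,d_s(\hat\mu,\mu).
\]
The suprema run over all chains satisfying both assumptions. The infimum runs over all estimators $\hat\mu=\hat\mu(X_0,\dots,X_n)$ whose values are probability measures with finite first moment. Clearly $\cE^*\le\cE$. Throughout the article we write $n'=(1-\kappa)n$ and assume $n'\ge2$.

\subsection{The optimal rate, uniformly in the dimension}

Our main result concerns the range $s>d/2$, in which the exponent for bounded state spaces does not depend on $d$.

\begin{theorem}\label{thm:main}
Let $\Phi(x)=x^q$ with $q>1$, let $d>\max\{q,\frac q{q-1}\}$, and let $s>d/2$. Then
\[
\cE^*(n)\asymp\cE(n)\asymp
\begin{cases}
\sqrt d, & \log n'\le\sqrt d,\\[2pt]
d^{q/2}(\log n')^{1-q}, & \sqrt d\le\log n'\le d,\\[2pt]
d^{1-q/2}(n')^{-q/(q+d)}, & \log n'\ge d,
\end{cases}
\]
with constants that depend only on $q$ and $D$.
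\end{theorem}

The estimator $\delta_0$, which ignores the data, has error at most $\sqrt d$. So in the worst case the first $e^{\sqrt d}$ effective samples gain only a constant factor. After that the error decays logarithmically, and a polynomial rate sets in only at $n'=e^d$. The constants do not depend on $s$, so further smoothness changes nothing.

The first two regimes have a counterpart for every $\Phi$. Define the non-increasing function
\[
\tau(R)=1\quad(R\le1),\qquad \tau(R)=R/\Phi(R)\quad(R\ge1).
\]

\begin{theorem}\label{thm:phi}
Let $d,s\in\N$, and let $\Phi$ be as in Assumption \ref{a2}.
\begin{enumerate}[(i)]
\item There are absolute constants $c,C>0$ such that, if $n'\le e^d$ and $2^{s-1}\ge\sqrt d$, then
\[
\cE^*(n)\ge c\sqrt d\;\tau\Bigl(\frac{C\log n'}{\sqrt d}\Bigr).
\]
For $n'\le e^d$ and arbitrary $s$, the same bound holds with $c$ in place of $c\sqrt d$.
\item With $\ell=\min\{\log n',2s\}$ and a constant $C_D$ depending only on $D$,
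\[
\cE(n)\le2\sqrt d\;\tau\Bigl(\frac{\ell}{20\sqrt d}\Bigr)+C_De^{-\ell/3}.
\]
\end{enumerate}
\end{theorem}

By part (i), for every $s$ and $\Phi$ the error stays above an absolute constant as long as $\log n'\le\sqrt d/C$. Therefore no bound of polynomial order in $n'$ can have both its constant and its threshold for $n'$ polynomial in $d$.

To express the results as sample sizes, let $n'(\varepsilon)$ be the infimum of all $t\ge2$ such that $\cE(n)\le\varepsilon$ whenever $n'\ge t$.

\begin{corollary}\label{cor}
Fix $\varepsilon\in(0,1)$, $D$ and $\Phi$. As $d\to\infty$, the following holds uniformly in $\kappa$ and $s>d/2$.
\begin{enumerate}[(i)]
\item If $\Phi(x)=x^q$ with $1<q<2$, then $\log n'(\varepsilon)=(\frac1q-\frac12)\,d\log d+O(d)$.
\item If $\Phi(x)=x^q$ with $q\ge2$, then $\log n'(\varepsilon)\asymp d^{q/(2q-2)}$.
\item If $\Phi(x)=(e^{x^a}-1)/(e-1)$ with $a\ge1$, then $\log n'(\varepsilon)\asymp\sqrt d\,(\log d)^{1/a}$.
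\item If $\Phi=\infty$ on $(1,\infty)$, so that the chain stays in the unit ball, then $\log n'(\varepsilon)\asymp\sqrt d$.
\end{enumerate}
\end{corollary}

Parts (i) and (ii) follow by solving for $n'$ in Theorem \ref{thm:main}. Parts (iii) and (iv) follow in the same way from Theorem \ref{thm:phi}, since $\ell\ge\min\{\log n',d\}$. The lower bounds remain true with $\cE^*$ in place of $\cE$. Among polynomial moments, the second one is thus the threshold for an exponential sample size.

\subsection{The optimal exponent in a fixed dimension}

If the constants may depend on $d$, we can treat all values of the parameters.

\begin{theorem}\label{thm:fixed}
Let $d,s\in\N$, let $\Phi(x)=x^q$ with $q>1$, and put
\[
\beta=\min\Bigl\{\frac12,\ \frac sd,\ 1-\frac1q,\ \frac q{q+d}\Bigr\}.
\]
Then, with constants that depend only on $d$, $s$, $q$ and $D$,
\[
(n')^{-\beta}\lesssim\cE^*(n)\le\cE(n)\lesssim(n')^{-\beta}(\log n')^2 .
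\]
The factor $(\log n')^2$ can be omitted if exactly one of the four numbers attains the minimum.
\end{theorem}

For $s=1$ this is the exponent of the independent case \cite{FG}. The number \eqref{eq:old} is smaller than $s/d$ and at most $\frac{q-1}{2q+d-2}$, so it is always strictly smaller than $\beta$. For instance, $d=6$ and $s=q=4$ give $1/4$ in \eqref{eq:old}, while $\beta=2/5$. On the other hand, the term $q/(q+d)$ shows that no amount of smoothness yields the rate $n^{-1/2}$ when $q<d$. We do not determine the exact logarithmic factor in the case of a tie, or the optimal dependence on $d$ for small $s$.

The lower bounds need a function that behaves like the $\ell^1$-distance to a finite set, but has all its derivatives bounded independently of the dimension. We construct it as a quadratic form in the plane waves $e^{\mathrm iy\cdot\xi}$. The operator of this form counts how many derivatives at the given points are needed to generate a vector. It is modelled on the distance from a subspace used in quantum concentration inequalities \cite{OW,DMTL}. Quadratic forms of exponentials also underlie Vyb\'iral's lower bounds for integration \cite{VybSchur}. We combine this function with the standard device of choosing the target measure at random (compare \cite[Chapter 2]{CNR}).

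For Theorem \ref{thm:phi}(ii) we keep the truncation argument of \cite{Riekert} and replace the Fourier series by a Taylor expansion, as is common in tractability theory \cite{VybTaylor}. The other upper bounds use a decomposition into annuli and dyadic scales in the spirit of \cite{DSS,FG,Kloeckner}. Here the constants have to be tracked in $d$, and a covariance estimate summed over all cells avoids logarithmic losses.

\section{Proofs}

\subsection{Lower bounds}

We begin with the test function. For $m,K\in\N$ let $\nu$ be the uniform distribution on the grid $\Lambda=2\pi\{0,\dots,K-1\}^m$.

\begin{lemma}\label{lem:fool}
For every finite set $A\subset\R^m$ there is a smooth function $F\colon\R^m\to[0,m]$ that vanishes on $A$ and satisfies
\[
\|\partial^\alpha F\|_\infty\le1\quad\text{for all }|\alpha|\ge1,\qquad \nu(F)\ge m\bigl(1-|A|\,4^mK^{-m}\bigr).
\]
\end{lemma}

\begin{proof}
In the complex Hilbert space $L^2([-\frac12,\frac12]^m)$ consider the unit vectors $v_y(\xi)=e^{\mathrm iy\cdot\xi}$ for $y\in\R^m$. Let $Z_l$ be multiplication by $\xi_l$. This operator is self-adjoint, $\|Z_l\|\le\frac12$, and $\partial_{y_l}v_y=\mathrm iZ_lv_y$. For a bounded self-adjoint operator $H$ put $F_H(y)=\langle Hv_y,v_y\rangle$. Then
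\begin{equation}\label{eq:comm}
\|F_H\|_\infty\le\|H\|,\qquad \partial_lF_H=F_{\mathrm i[H,Z_l]},\qquad \|[H,Z_l]\|\le\|H\|.
\end{equation}

For $0\le j\le m-1$ let $\Pi_j$ be the orthogonal projection onto
\[
V_j=\operatorname{span}\{\xi^\alpha v_a: a\in A,\ |\alpha|\le j\}.
\]
Put $\Pi_{-1}=0$, $\Pi_m=I$, and $E_j=\Pi_j-\Pi_{j-1}$ for $0\le j\le m$. The $E_j$ are mutually orthogonal projections with sum $I$. We choose
\[
H=\sum_{j=0}^mjE_j,\qquad F=F_H .
\]
Then $0\le F\le m$. Moreover $F$ vanishes on $A$, because $v_a\in V_0=\ker H$ for $a\in A$.

Since $Z_lV_j\subset V_{j+1}$ for $j\le m-2$, we have $E_kZ_lE_j=0$ whenever $k\ge j+2$. Taking adjoints gives the same for $k\le j-2$. Hence
\[
[H,Z_l]=\sum_{j,k}(k-j)E_kZ_lE_j=W-W^*,\qquad W=\sum_{j=0}^{m-1}E_{j+1}Z_lE_j .
\]
By orthogonality, $\|Wu\|^2=\sum_j\|E_{j+1}Z_lE_ju\|^2\le\frac14\|u\|^2$. Thus $\|[H,Z_l]\|\le1$ for every $l$. Repeated use of \eqref{eq:comm} now bounds every derivative of positive order by $1$.

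Finally, $H\ge mE_m$ gives $F(y)\ge m(1-\|\Pi_{m-1}v_y\|^2)$. The vectors $v_y$ with $y\in\Lambda$ are orthonormal, so
\[
\sum_{y\in\Lambda}\|\Pi_{m-1}v_y\|^2\le\dim V_{m-1}\le|A|\binom{2m-1}{m}\le|A|\,4^m .
\]
Averaging over $\Lambda$ proves the bound on $\nu(F)$.
\end{proof}

All our examples are stationary chains with a kernel of the form
\begin{equation}\label{eq:lazy}
P(x,\cdot)=\kappa\delta_x+(1-\kappa)\mu .
\end{equation}
Since $P^t(x,\cdot)=\kappa^t\delta_x+(1-\kappa^t)\mu$, Assumption \ref{a1} holds with $D=1$. Up to time $n$ the chain makes on average $1+n'$ independent draws from $\mu$.

For $h>0$ define $\omega(h)=(\max\{h^{-1},h^{-s}\}+\sqrt d\,h^{-s})^{-1}$. We note that
\begin{equation}\label{eq:omega}
\omega(h)\ge\frac{\min\{h,h^s\}}{2\sqrt d}\ \text{ always},\qquad \omega(h)\ge\frac h2\ \text{ if }h\ge2\text{ and }2^{s-1}\ge\sqrt d .
\end{equation}
The condition $2^{s-1}\ge\sqrt d$ is satisfied whenever $s>d/2$.

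\begin{prop}\label{prop:lower}
Let $m\in\{1,\dots,d\}$, $K\in\N$, $h>0$ and $p\in(0,1]$, and put $R=9hKm/\sqrt d$. If
\[
p\,\Phi(R)\le1\qquad\text{and}\qquad K^m\ge48^m\max\{1,pn'\},
\]
then $\cE^*(n)\ge\frac18\,\omega(h)\,mp$.
\end{prop}

\begin{proof}
Choose $m$ disjoint blocks of coordinates, each of size $b=\lfloor d/m\rfloor\ge d/(2m)$. Let $S\colon\R^d\to\R^m$ sum the coordinates within each block. For $y\in\R^m$ let $\iota y\in\R^d$ have the entries $y_l/b$ on the $l$-th block and zeros outside the blocks. Then $S\iota y=y$, and for $y\in\Lambda$ we have
\[
|h\,\iota y|=h|y|/\sqrt b\le2\pi hK\sqrt{m/b}\le R .
\]
If $F$ is as in Lemma \ref{lem:fool}, every partial derivative of order $k\ge1$ of $x\mapsto F(Sx/h)$ is bounded by $h^{-k}$. Therefore $\omega(h)F(S\,\cdot/h)\in C^s_1$.

Put $M=\lceil2p(1+n')\rceil$. Then $M+1\le6\max\{1,pn'\}$, and so
\begin{equation}\label{eq:half}
(M+1)\,4^mK^{-m}\le6\cdot12^{-m}\le\tfrac12 .
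\end{equation}
Let $Y_0=0$, let $Y_1,\dots,Y_M$ be independent with law $\nu$, and define
\[
\mu^Y=(1-p)\delta_0+\frac pM\sum_{i=1}^M\delta_{h\iota Y_i}.
\]
Independently of $Y$, let $(J_t)$ be the stationary chain of type \eqref{eq:lazy} on the labels $\{0,\dots,M\}$ with weights $1-p,\frac pM,\dots,\frac pM$. Set $X_t=h\,\iota Y_{J_t}$. Given $Y$, this is the stationary chain \eqref{eq:lazy} with invariant law $\mu^Y$. It satisfies Assumption \ref{a2} because $p\Phi(R)\le1$.

Let $U$ be the set of labels in $\{1,\dots,M\}$ that do not occur among $J_0,\dots,J_n$. Then $\E|U|\ge M-p(1+n')\ge M/2$. Obtain $Y'$ from $Y$ by replacing each $Y_i$ with $i\in U$ by a new independent draw from $\nu$. This does not change $X_0,\dots,X_n$, and $(J,Y')$ has the same law as $(J,Y)$. For any estimator $\hat\mu$, the triangle inequality therefore gives
\[
2\,\E\,d_s(\hat\mu,\mu^Y)\ge\E\,d_s(\mu^Y,\mu^{Y'}).
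\]

Apply Lemma \ref{lem:fool} to $A=\{Y_0,\dots,Y_M\}$, and let $f=\omega(h)F(S\,\cdot/h)$. There are only finitely many possible sets $A$, so this choice is measurable. We have $f\ge0$ and $\mu^Y(f)=0$, and $\nu(F)\ge m/2$ by \eqref{eq:half}. The new draws are independent of $(J,Y)$, whence
\[
\E\,d_s(\mu^Y,\mu^{Y'})\ge\E\,\mu^{Y'}(f)\ge\omega(h)\,\frac pM\,\E|U|\,\frac m2\ge\frac14\,\omega(h)\,mp .
\]
The worst-case error of $\hat\mu$ is at least its average over $Y$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phi}(i)]
Take $m=\lceil\log n'\rceil\le\min\{d,2\log n'\}$ and $K=131>48e$. Then $K^m\ge48^mn'$. Put $C=36K$ and $R=\max\{1,C\log n'/\sqrt d\}$. We may assume $\Phi(R)<\infty$. Choose $p=1/\Phi(R)$ and $h=R\sqrt d/(9Km)$, which is at least $2$. Then
\[
hmp=\frac{\sqrt d\,\tau(R)}{9K},\qquad \tau(R)=\tau\Bigl(\frac{C\log n'}{\sqrt d}\Bigr).
\]
Both assertions follow from Proposition \ref{prop:lower} and \eqref{eq:omega}.
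\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:fixed}]
Here $\tau(R)=\min\{1,R^{1-q}\}$, so the first two regimes of Theorem \ref{thm:main} are contained in Theorem \ref{thm:phi}(i). We make three further choices in Proposition \ref{prop:lower}.

First let $m=d$, $h=2$, $K=\lceil48(n')^{1/(q+d)}\rceil$, and $p=R^{-q}$ with $R=18K\sqrt d$. We have $p\le K^{-q}$ and $K^{d+q}\ge48^dn'$, so the hypotheses hold. We obtain
\[
\cE^*(n)\ge\tfrac18\,(18\cdot49)^{-q}\,\omega(2)\,d^{1-q/2}(n')^{-q/(q+d)} .
\]
If $s>d/2$ then $\omega(2)\ge1$, which gives the third regime of Theorem \ref{thm:main}. For arbitrary $s$ we get the exponent $q/(q+d)$ in Theorem \ref{thm:fixed}.

Next let $m=d$, $p=1$, $K=\lceil48(n')^{1/d}\rceil$ and $h=1/(9K\sqrt d)$, so that $R=1$. This gives $\cE^*(n)\gtrsim(n')^{-s/d}$. The choice $m=1$, $K=48$, $p=1/n'$ and $h=(n')^{1/q}\sqrt d/432$ has $R=(n')^{1/q}$. It gives $\cE^*(n)\gtrsim(n')^{1/q-1}$.

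For the exponent $1/2$ we use the two-point method. Let $\theta=1/(16\sqrt{n'})$, and let $\mu_\pm$ give mass $\frac12\pm\theta$ to the first unit vector and the remaining mass to $0$. Testing with $f(x)=x_1$ shows $d_s(\mu_+,\mu_-)\ge2\theta$. The relative entropy of $\mu_+$ with respect to $\mu_-$ is at most $32\theta^2$. Condition on the times at which the chain \eqref{eq:lazy} draws a new point. It follows that the relative entropy of the two laws of $(X_0,\dots,X_n)$ is at most $32\theta^2(1+n')\le\frac14$. By Pinsker's inequality their total variation distance is below $\frac12$. Hence every estimator has expected error at least $\theta/2$ under one of them.
\end{proof}

\subsection{Upper bound by truncation}

Write $|\cdot|_1$ for the $\ell^1$-norm. If $f\in C^s_1$ and $|\alpha|\le s-1$, then $\partial^\alpha f$ is $1$-Lipschitz for $|\cdot|_1$. In particular $d_s\le\sqrt d\,W_1$. For $1\le r\le s$, the Taylor polynomial $t^r_zf$ of degree $r-1$ at $z$ satisfies
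\begin{equation}\label{eq:taylor}
|\partial^\alpha(f-t^r_zf)(x)|\le\frac{|x-z|_1^{\,r-|\alpha|}}{(r-|\alpha|)!},\qquad|\alpha|<r .
\end{equation}

We first remove $D$, $\kappa$ and the initial distribution from the problem. Call a chain \emph{reduced} if it is stationary, its invariant law satisfies $\int\Phi(|x|)\,\dx\mu\le1$, and its kernel $Q$ satisfies $W_1(Q(x,\cdot),Q(y,\cdot))\le\frac12|x-y|$. Let $\cE_0(N)$ be the supremum of $\E\,d_s(\mu_N,\mu)$ over all reduced chains.

\begin{lemma}\label{lem:reduce}
With $c_D=(2+2\log(2D))^{-1}$ we have
\[
\cE(n)\le\sup\bigl\{\cE_0(N)+4\sqrt d/N:\ N\in\N,\ N\ge c_Dn'\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil\log(2D)/(1-\kappa)\rceil$ and $Q=P^k$, so that $D\kappa^k\le\frac12$. Split $\{1,\dots,n\}$ into residue classes modulo $k$. Each non-empty class has a size $N\ge\max\{1,\lfloor n/k\rfloor\}\ge n/(2k)\ge c_Dn'$. By convexity it suffices to treat the empirical measure of one class.

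Along this class the chain has kernel $Q$. Couple it with a stationary $Q$-chain, using at each step an optimal coupling that depends measurably on the two states \cite[Corollary 5.22]{Villani}. The expected distance is at most $2$ initially and contracts by a factor $\frac12$ in each step. The expected $W_1$-distance of the two empirical measures is therefore at most $4/N$.
\end{proof}

From now on we fix a reduced chain and write $\Delta=\mu_N-\mu$. Let $G$ be a bounded Lipschitz function with values in a Euclidean space. Since $W_1(Q^t(x,\cdot),\mu)\le2^{-t}W_1(\delta_x,\mu)$, we have
\begin{equation}\label{eq:mix}
|Q^tG(x)-\mu(G)|\le\Lip(G)\,2^{-t}(|x|+1).
\end{equation}
The covariance of $G(X_0)$ and $G(X_t)$ equals $\int\langle G,Q^tG-\mu(G)\rangle\,\dx\mu$. Thus
\begin{equation}\label{eq:var}
\E|\Delta(G)|^2\le\frac2N\sum_{t\ge0}\int|G|\,|Q^tG-\mu(G)|\,\dx\mu .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:phi}(ii)]
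Put $u=\ell/20$ and $R=u/\sqrt d$. If $R\le1$, the claim follows from $\cE(n)\le2\sqrt d$. So let $R>1$, and let $\pr$ be the nearest-point projection onto the ball of radius $R$ about $0$. It is $1$-Lipschitz, and $|\pr(x)|_1\le u$.

Given $f\in C^s_1$, replace $f$ by $f\circ\pr$ and expand at $0$. For $k<s$, the tensor of the $k$-th derivatives of $f$ has Euclidean norm at most $d^{k/2}$. With \eqref{eq:taylor} we obtain
\[
d_s(\mu_N,\mu)\le\sqrt d\int_{|x|>R}|x|\,\dx(\mu_N+\mu)+\frac{2u^s}{s!}+\sum_{k=1}^{s-1}\frac{d^{k/2}}{k!}\,|\Delta(\pr^{\otimes k})| .
\]
As $\Phi(x)/x$ is non-decreasing, the first term has expectation at most $2\sqrt d\,\tau(R)$. Since $u\le s/10$, the second term is at most $2(e/10)^s\le2e^{-\ell/2}$.

The function $\pr^{\otimes k}$ is bounded by $R^k$ and has Lipschitz constant at most $kR^{k-1}$. By \eqref{eq:mix} and \eqref{eq:var}, $\E|\Delta(\pr^{\otimes k})|^2\le8kR^{2k}/N$. Hence the third term has expectation at most $3ue^u/\sqrt N$.

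For $N\ge c_Dn'\ge c_De^{20u}$, both this quantity and $4\sqrt d/N\le4u/N$ are at most a constant depending on $D$ times $e^{-\ell/3}$. Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Upper bound by a multiscale decomposition}

Let $\Phi(x)=x^q$. With $\eta(t)=\min\{1,(2-t)_+\}$ define
\[
\chi_0(x)=\eta\bigl(|x|/\sqrt d\bigr),\qquad\chi_j(x)=\eta\bigl(2^{-j}|x|/\sqrt d\bigr)-\eta\bigl(2^{1-j}|x|/\sqrt d\bigr)\quad(j\ge1).
\]
These functions form a partition of unity. The function $\chi_j$ vanishes for $|x|\ge2^{j+1}\sqrt d$, and $\Lip(\chi_j)\le3\cdot2^{-j}$. By Markov's inequality, the masses $p_j=\mu(\chi_j)$ satisfy
\begin{equation}\label{eq:pj}
p_0\le1,\qquad p_j\le2^qd^{-q/2}\,2^{-jq}\quad(j\ge1).
\end{equation}
For a mesh size $h$ we use a second partition of unity,
\[
\phi_{h,z}(x)=\prod_{l=1}^d\bigl(1-|x_l-z_l|/h\bigr)_+,\qquad z\in h\Z^d .
\]

\begin{lemma}\label{lem:cells}
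There is an absolute constant $B$ with the following property. Let $j\ge0$, let $h=2^i$ with an integer $i\le j$, let $\alpha$ be a multi-index, and put $g_z(x)=\chi_j(x)\phi_{h,z}(x)((x-z)/h)^\alpha$. Then
\[
\sum_{z\in h\Z^d}\E|\Delta(g_z)|\le\sigma_{j,i}:=\min\Bigl\{2p_j,\ B^d\sqrt{2^{(j-i)d}p_j/N}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $w_z=\chi_j\phi_{h,z}$. We have $|g_z|\le w_z$ and $\sum_zw_z=\chi_j$, which gives the bound $2p_j$.

Let $L=2^{j-i}$, and let $\mathcal Z$ be the set of grid points $z$ with $w_z\not\equiv0$. These points satisfy
\begin{equation}\label{eq:z}
|z|\le3\cdot2^j\sqrt d .
\end{equation}
The disjoint cubes of side $h$ centred at them lie in a ball of radius $4Lh\sqrt d$. A ball of radius $\varrho\sqrt d$ has volume at most $(\varrho\sqrt{2\pi e})^d$, so $|\mathcal Z|\le(17L)^d$. Define
\[
\Theta_{z,t}=\sup_{x\in\operatorname{supp}w_z}|Q^tg_z(x)-\mu(g_z)| .
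\]
By \eqref{eq:var} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_z\E|\Delta(g_z)|\le\sum_{z\in\mathcal Z}\Bigl(\frac{2\mu(w_z)}N\sum_{t\ge0}\Theta_{z,t}\Bigr)^{1/2}\le\Bigl(\frac{2p_j}N\sum_{t\ge0}\sum_{z\in\mathcal Z}\Theta_{z,t}\Bigr)^{1/2}.
\end{equation}

On the support of $w_z$ we have $|x|+1\le3\sqrt d\,Lh$. For every integer $a\ge0$, the function $v\mapsto(1-|v|)_+v^a$ is $1$-Lipschitz and bounded by $1$. Hence $\Lip(g_z)\le4\sqrt d/h$. If $2^{t/2}>L$, then \eqref{eq:mix} yields
\[
\Theta_{z,t}\le12dL\,2^{-t}\le12d\,2^{-t/2}.
\]

If $2^{t/2}\le L$, we compare $g_z$ with a wider bump. Let $\varrho=hL2^{-t/2}\ge h$ and $\psi_z(x)=\eta(|x-z|_\infty/\varrho)$. Then $|g_z|\le\psi_z$ and $\Lip(\psi_z)\le1/\varrho$. Applying \eqref{eq:mix} to $\psi_z$ gives
\[
\Theta_{z,t}\le\sup_{x\in\operatorname{supp}w_z}Q^t\psi_z(x)+\mu(\psi_z)\le2\mu(\psi_z)+3\sqrt d\,2^{-t/2}.
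\]
Moreover, $\sum_z\psi_z\le(4\varrho/h+1)^d\le(5L)^d2^{-t/2}$ pointwise.

In both cases we conclude that
\[
\sum_{z\in\mathcal Z}\Theta_{z,t}\le2^{-t/2}\bigl(2(5L)^d+12d(17L)^d\bigr).
\]
Summing over $t$ in \eqref{eq:cs} proves the lemma.
\end{proof}

We now decompose the test function. Put $r=\min\{s,\lfloor d/2\rfloor+1\}$.

\begin{lemma}\label{lem:master}
Every reduced chain satisfies
\[
\E\,d_s(\mu_N,\mu)\le\sum_{j\ge0}\Bigl(3d\sum_{i=0}^j2^i\sigma_{j,i}+\min\Bigl\{2dp_j,\ e^{2d}\sum_{i\le0}2^{ir}\sigma_{j,i}\Bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
It suffices to consider $f\in C^s_1$ with $f(0)=0$. For $k\in\{1,r\}$ put $T^k_hf=\sum_{z\in h\Z^d}\phi_{h,z}\,t^k_zf$. The tent functions obey the refinement identity $\phi_{2h,z'}=\sum_{z\in h\Z^d}\phi_{2h,z'}(z)\phi_{h,z}$. Therefore
\[
T^k_hf-T^k_{2h}f=\sum_{z\in h\Z^d}\phi_{h,z}\sum_{z'\in2h\Z^d}\phi_{2h,z'}(z)\,(t^k_zf-t^k_{z'}f).
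\]
Only points with $|z-z'|_1\le dh$ contribute. Expand the inner sum in the monomials $((x-z)/h)^\alpha$ with $|\alpha|<k$. By \eqref{eq:taylor}, its coefficients are bounded in absolute value by
\[
c_\alpha=\frac{h^{|\alpha|}}{\alpha!}\,\frac{(dh)^{k-|\alpha|}}{(k-|\alpha|)!},\qquad\text{and}\qquad\sum_{|\alpha|<k}c_\alpha\le\frac{(2dh)^k}{k!}.
\]
These bounds do not depend on $f$ or $z$. For $h=2^i\le2^j$, Lemma \ref{lem:cells} thus gives
\begin{equation}\label{eq:level}
\E\sup_f\bigl|\Delta\bigl(\chi_j(T^k_hf-T^k_{2h}f)\bigr)\bigr|\le\frac{(2dh)^k}{k!}\,\sigma_{j,i}.
\end{equation}

For each $j$ write
\[
f=T^1_{2^j}f+\sum_{i=0}^{j-1}\bigl(T^1_{2^i}f-T^1_{2^{i+1}}f\bigr)+(f-T^1_1f),
\]
and multiply by $\chi_j$. In the first term, \eqref{eq:z} bounds the relevant coefficients by $|f(z)|\le|z|_1\le3d\,2^j$. By Lemma \ref{lem:cells} and \eqref{eq:level}, the first two terms contribute at most $3d\sum_{i=0}^j2^i\sigma_{j,i}$.

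The last term is uniformly bounded by $d$, so it contributes at most $2dp_j$. It also has the uniformly convergent expansion
\[
f-T^1_1f=(T^r_1f-T^1_1f)+\sum_{i\le-1}\bigl(T^r_{2^i}f-T^r_{2^{i+1}}f\bigr).
\]
The coefficients of $T^r_1f-T^1_1f$ are bounded by $1/\alpha!$, and these numbers sum to at most $e^d$. Since $(2d)^r/r!\le e^{2d}$, Lemma \ref{lem:cells} and \eqref{eq:level} bound the contribution by $e^{2d}\sum_{i\le0}2^{ir}\sigma_{j,i}$ as well. Summing over $j$ completes the proof.
\end{proof}

It remains to evaluate the sums. The scales $h\ge1$, indexed by $(a,b)=(j-i,i)$, and the scales $h\le1$, indexed by $(a,b)=(j,-i)$, lead to
\begin{align*}
\Sigma_1(M)&=\sum_{a,b\ge0}2^b\min\Bigl\{2^{-(a+b)q},\sqrt{2^{ad-(a+b)q}/M}\Bigr\},\\
\Sigma_2(M)&=\sum_{a,b\ge0}2^{-br}\min\Bigl\{2^{-aq},\sqrt{2^{(a+b)d-aq}/M}\Bigr\}.
\end{align*}
For $\theta\in[0,\frac12]$ we have $\min\{x,y\}\le x^{1-2\theta}y^{2\theta}$. Hence the $(a,b)$-th term of $\Sigma_l(M)$ is at most
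\begin{equation}\label{eq:theta}
M^{-\theta}\,2^{-a\gamma_0(\theta)-b\gamma_l(\theta)},
\end{equation}
where
\[
\gamma_0(\theta)=q-(q+d)\theta,\qquad\gamma_1(\theta)=q-1-q\theta,\qquad\gamma_2(\theta)=r-d\theta .
\]
These decreasing functions vanish at $q/(q+d)$, $1-1/q$ and $r/d$, respectively.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:fixed}]
By Lemmas \ref{lem:reduce} and \ref{lem:master} and by \eqref{eq:pj},
\[
\cE(n)\lesssim\Sigma_1(n')+\Sigma_2(n')+1/n' .
\]
Put $M=n'$. Since $\min\{r/d,\frac12\}=\min\{s/d,\frac12\}$, all three functions $\gamma_l$ are non-negative at $\beta$. If $\log M\ge1/\beta$, take $\theta=\beta-1/\log M$ in \eqref{eq:theta}. Each $\gamma_l(\theta)$ is then at least $1/\log M$, so both sums are $\lesssim M^{-\beta}(\log M)^2$. For smaller $M$ take $\theta=0$.

Now suppose that the minimum defining $\beta$ is attained only once. If $\beta=\frac12$, all $\gamma_l(\beta)$ are positive, and $\theta=\beta$ gives the bound $M^{-\beta}$. If $\beta<\frac12$, exactly one $\gamma_l$ vanishes at $\beta$. A sum that does not involve this function is again handled by $\theta=\beta$.

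For the other sums, choose $\epsilon>0$ such that $\beta\pm\epsilon\in[0,\frac12]$ and the other two functions are positive at $\beta+\epsilon$. In each term use the better of the two values $\theta=\beta\pm\epsilon$. If $\gamma_0(\beta)=0$, this bounds \eqref{eq:theta} by
\begin{equation}\label{eq:peak}
M^{-\beta}\,2^{-\epsilon|(q+d)a-\log_2M|}\,2^{-b\gamma_l(\beta+\epsilon)},
\end{equation}
whose sum over $a$ and $b$ is $\lesssim M^{-\beta}$. If instead $\gamma_l(\beta)=0$ with $l\in\{1,2\}$, the same argument applies to $\Sigma_l$ with the roles of $a$ and $b$ exchanged, and with the slope $q$ or $d$ in place of $q+d$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
All constants now depend only on $q$ and $D$. The hypothesis on $d$ and $s$ means that $\beta=q/(q+d)$ is the unique minimum in Theorem \ref{thm:fixed}. The preceding proof depends on $s$ only through $r=\lfloor d/2\rfloor+1$. It therefore covers the finitely many dimensions $d<d_0:=2q(q+1)/(q-1)$, and we may assume $d\ge d_0$.

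If $n'\le e^d$, then $\ell=\log n'$ in Theorem \ref{thm:phi}(ii). That bound gives the first two regimes, because $(n')^{-1/3}\lesssim\min\{1,(\log n')^{1-q}\}$.

Let $n'\ge e^d$ and $N\ge c_Dn'$. As $r-d/2\ge\frac12$, we have
\[
\sum_{i\le0}2^{ir}\sigma_{j,i}\le4B^d\sqrt{2^{jd}p_j/N}.
\]
With another absolute constant $B_1$, Lemma \ref{lem:master} becomes
\begin{equation}\label{eq:high}
\E\,d_s(\mu_N,\mu)\le\sum_{j\ge0}\sum_{i=0}^j2^i\min\Bigl\{8dp_j,\ B_1^d\sqrt{2^{(j-i)d}p_j/N}\Bigr\}.
\end{equation}
Put $\lambda=2^{q+3}d^{1-q/2}$. Choose $B_2=B_2(q,D)\ge e$ so large that $B_2^d\ge2^qB_1^{2d}/(c_D\lambda^2)$ for all $d$. This is possible because $\lambda^{-2}\le d^q$. Set $M=n'/B_2^d$.

Suppose first that $M\ge1$. By \eqref{eq:pj}, the second entry of the minimum in \eqref{eq:high} is at most $\lambda\sqrt{2^{(j-i)d-jq}/M}$ for every $j\ge0$. The first entry is at most $\lambda2^{-jq}$ for $j\ge1$. For $j=0$ the first entry is not needed, since $M^{-1/2}\le1$. Thus $\cE_0(N)\le\lambda\Sigma_1(M)$.

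Take $\epsilon=1/(q+d)$. The condition $d\ge d_0$ ensures that $\beta\pm\epsilon\in[0,\frac12]$ and $\gamma_1(\beta+\epsilon)\ge(q-1)/2$. By \eqref{eq:peak},
\[
\Sigma_1(M)\le M^{-\beta}\sum_{a,b\ge0}2^{-|a-\epsilon\log_2M|}\,2^{-b(q-1)/2}\lesssim M^{-\beta}\le B_2^q\,(n')^{-\beta},
\]
where the last step uses $d\beta\le q$. In addition,
\[
\sqrt d/N\lesssim\sqrt d\,e^{-d/2}(n')^{-\beta}\lesssim d^{1-q/2}(n')^{-\beta}.
\]
Lemma \ref{lem:reduce} now gives $\cE(n)\lesssim d^{1-q/2}(n')^{-\beta}$.

Finally, suppose that $M<1$, that is, $e^d\le n'<B_2^d$. Then $(n')^{-\beta}\ge B_2^{-q}$. Theorem \ref{thm:phi}(ii) applies with $\ell\ge d$ and gives $\cE(n)\lesssim d^{1-q/2}$, which is the required bound in this range.
\end{proof}

\end{document}
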